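# Minimax-Optimal Confidence Bounds on Optimal Values in Convex Stochastic Optimization Under Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how short a confidence interval for the optimal value of a convex stochastic optimization (SO) problem can be when moments are assumed only at an optimal solution and no Lipschitz constant is available. Tong, Liu and Royset (2025) obtained an interval in this setting from the sample average approximation (SAA). We improve their theorem in three ways. (i) Under weaker assumptions, we construct by convex programming an interval whose length is of no larger order, and can be of polynomially smaller order. (ii) We prove that no procedure does better by more than a universal factor, jointly in the sample size, confidence level, dimension, moment order and both noise levels. (iii) We deduce that, with more than two gradient moments, the price of confidence at order $N^{-1/2}$ depends only on the variance of the cost at the optimum. In fixed dimension, that variance controls the entire $N^{-1/2}$ term.

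## 1. Introduction

We study the optimal value

$$F^*:=\min_{x\in\mathcal X}F(x),\qquad F(x):=\mathbb E[f(x,\xi)],\tag{1}$$

where $\mathcal X\subseteq\mathbb R^d$ is compact and convex and $f(\cdot,\xi)$ is convex. The set $\mathcal X$ and the function $f$ are known. The law of $\xi$ is seen only through an i.i.d. sample $\xi_1,\dots,\xi_N$. Non-asymptotic confidence bounds (NCBs) at level $\alpha$ are statistics satisfying

$$\mathrm{Prob}[L_{N,\alpha}\le F^*\le U_{N,\alpha}]\ge1-\alpha.\tag{2}$$

Our starting point is Theorem 4.1 of Tong et al. (2025). Fix $p\ge2$, and suppose that, at an optimal solution, the centered cost and the centered subgradient have $L^p$-norms at most $\sigma_f$ and $\sigma_g$. Let $\mathcal D_q$ bound the diameter of $\mathcal X$ in the norm dual to $\|\cdot\|_p$, and put $G:=\sigma_g\mathcal D_q$. That theorem gives an interval around the SAA value $F_N^*:=\min_xN^{-1}\sum_jf(x,\xi_j)$ of length

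$$2.74\,(6/\alpha)^{1/p}\,(2\sigma_f+G)\sqrt{p/N}.\tag{3}$$

Three issues remain:

- The length is polynomial in $1/\alpha$.
- The quantity $G$ enters at order $N^{-1/2}$ and multiplies the confidence factor, even when $\sigma_f\ll G$. The light-tailed bounds of Guigues et al. (2017) share this feature.
- No lower bound accompanies (3), so it is unclear whether $\sqrt p$ is needed and whether a moderate dimension helps.

Taking the median of SAA values over blocks of the sample is a routine remedy for the first issue. It does not address the other two.

**Main Research Question:** *What is the shortest length that NCBs can guarantee, as a function of $N,\alpha,d,p,\sigma_f$ and $G$?*

Write $t:=\ln(4/\alpha)$. For $\alpha\le1/10$ and $N\ge10t$, the answer, up to universal constants, is

$$\boxed{R:=\sigma_f\sqrt{\frac tN}+G\Big(\frac tN\Big)^{1-1/p}+G\sqrt{\frac\kappa N}}\tag{4}$$

where

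$$\kappa:=\min\{p,\ N,\ \ln(1+\zeta)\},\qquad\zeta:=\frac{d\sigma_f^2}{G^2}+\Big(\frac dN\Big)^{1-2/p}.$$

*Main result 1.* Theorem 4.1 gives NCBs of length $O(R)$ for every $p\in(1,\infty]$. Only a variance is required of the cost at the optimum. The subgradient may have infinite variance, and $F$ need not be differentiable.

*Main result 2.* Theorem 4.6 shows that a length of order $R$ is necessary for every choice of the parameters. The hard problems have affine costs. For $2\le p<\infty$ they satisfy all hypotheses of the theorem of Tong et al. (2025), so $R$ is also the minimax length for their class.

### 1.1. Organizations

Section 2 reviews earlier work, and Section 3 lists the assumptions and the quoted tools. Section 4 presents the construction and both theorems. Section 5 concludes. The proofs are in Sections A–C.

### 1.2. Notations

Throughout, $1/p+1/q=1$ and $1/\infty=0$. For a random vector $v$, let $\|v\|_{L^p}:=(\mathbb E\|v\|_p^p)^{1/p}$, read as $\operatorname{ess\,sup}\|v\|_\infty$ when $p=\infty$. We write $[n]:=\{1,\dots,n\}$ and $\mathcal U:=\{u\in\mathbb R^d:\|u\|_q\le\mathcal D_q/2\}$. The vectors $\gamma,\gamma'$ are standard Gaussian and $\varepsilon$ is a vector of uniform signs. These are independent of each other and of the data. The vector $\gamma_S$ equals $\gamma$ on the index set $S$ and is zero elsewhere. The letters $c,C$ denote positive universal constants.

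## 2. Related Work

The closest results are those of Guigues et al. (2017) and Tong et al. (2025). Both linearize the random cost at one optimal solution, and we adopt that idea. Guigues et al. assume sub-Gaussian noise. They also prove a lower bound of order $\sigma_f\sqrt{t/N}$, which matches their interval in Euclidean geometry when the cost noise dominates the gradient noise. The bounds of Lan et al. (2012) and Oliveira & Thompson (2023) allow heavy tails but involve Lipschitz constants.

Other heavy-tailed results concern the quality of a decision. Examples include Bartl & Mendelson (2022), Zhang et al. (2026) for Lipschitz objectives with stochastic subgradient oracles, and Yang & Yuan (2026) for the local regret of linear problems. They do not determine the length of NCBs in the present setting.

Variance regularization is known to give bounds in terms of the variance at the optimum, for bounded losses and with a complexity term for the loss class (Maurer & Pontil, 2009; Duchi & Namkoong, 2019). Relatedly, Hayakawa (2026) shows that a convex combination of $N$ bounded i.i.d. vectors approximates their mean within $O(d/N)$. Our estimator exploits the same effect. It combines a shortfall risk functional (Föllmer & Schied, 2002), an estimating equation in the manner of Catoni (2012), and Lipschitz extensions of the losses, which are used in private optimization by Bassily et al. (2014) and Lowy (2026).

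The upper bound uses offset complexities (Liang et al., 2015) and localization (Bartlett et al., 2005). Its main step, Lemma C.1, follows the partial coloring method of Spencer (1985) in the Gaussian forms of Giannopoulos (1997) and Rothvoss (2017). Here the starting coefficients are random and may be changed only slightly, so the usual iteration does not apply. We use the Maurey–Pisier inequality to restore independent Gaussian coefficients after each round.

The lower bound uses soft covering (Wyner, 1975) and the idea that membership in a random set is hard to test (Goldreich et al., 1998). Lemma C.3 is an $\ell_p$ variant of a known property of random sign polytopes (Litvak et al., 2005). We prove it by the methods of Montgomery-Smith (1990) and Guédon et al. (2019).

## 3. Assumptions and Preliminaries

The set $\mathcal X$ is nonempty, compact and convex, with $q$-norm diameter at most $\mathcal D_q>0$. The cost is continuous and convex in $x\in\mathcal X$, and measurable and integrable in $\xi\in\Xi$. The numbers $p\in(1,\infty]$, $\sigma_g>0$ and $\sigma_f\ge0$ are known.

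**Assumption 3.1.** There are an optimal solution $x^*$ and a measurable $h:\Xi\to\mathbb R^d$ with $\mathbb E[h(\xi)]=0$ and $\|h(\xi)\|_{L^p}\le\sigma_g$ such that

$$f(x,\xi)\ge f(x^*,\xi)+\langle h(\xi),x-x^*\rangle\qquad\text{for all }x\in\mathcal X,\ \xi\in\Xi.\tag{5}$$

**Assumption 3.2.** At the same $x^*$, it holds that $\|f(x^*,\xi)-F^*\|_{L^2}\le\sigma_f$.

*Remark* 3.3. The hypotheses behind (3) imply both assumptions. If $g_f^*(\xi)$ is the unbiased subgradient assumed there, take $h=g_f^*-\nabla F(x^*)$. Then (5) follows from the optimality condition $\langle\nabla F(x^*),x-x^*\rangle\ge0$.

We quote six standard results. The suprema to which we apply them can be restricted to countable sets.

**(P1)** (Bernstein's inequality; Boucheron et al., 2013.) If the $X_j$ are independent, $|X_j|\le b$ and $\sum_j\mathbb EX_j^2\le\nu$, then $\sum_j(X_j-\mathbb EX_j)\le\sqrt{2\nu t}+bt/3$ with probability at least $1-e^{-t}$.

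**(P2)** (Bousquet, 2002.) Let $Y=\sup_g\sum_{j\le N}g(\xi_j)$ over a countable class of centered functions with $|g|\le b$ and $N\mathbb Eg^2\le\nu$. With probability at least $1-e^{-t}$,
$$Y\le\mathbb EY+\sqrt{2t(\nu+2b\mathbb EY)}+bt/3\le2\mathbb EY+\sqrt{2\nu t}+4bt/3.$$

**(P3)** (Contraction; Meir & Zhang, 2003.) If $\chi$ is $L$-Lipschitz and $o,y_1,\dots,y_N$ are bounded functions of $u$, then
$$\mathbb E\sup_u\Big[o(u)+\sum_j\varepsilon_j\chi(y_j(u))\Big]\le\mathbb E\sup_u\Big[o(u)+L\sum_j\varepsilon_jy_j(u)\Big].$$

**(P4)** (Maurey–Pisier inequality; Pisier, 1986, Theorem 2.2.) If $\psi:\mathbb R^n\to\mathbb R^n$ is Lipschitz with Jacobian $\psi'$ and $\Phi:\mathbb R^n\to\mathbb R$ is convex, then
$$\mathbb E\Phi(\psi(\gamma)-\mathbb E\psi(\gamma))\le\mathbb E\Phi\big(\tfrac\pi2\psi'(\gamma)\gamma'\big).$$

**(P5)** The Gaussian measure of a finite intersection of symmetric slabs is at least the product of their measures (Šidák, 1967). For a closed set $K$, one has $\mathbb E\,\mathrm{dist}_2(\gamma,K)^2\le2\ln(1/\mathrm{Prob}[\gamma\in K])$. The latter is the transport inequality of Talagrand (1996), applied to the Gaussian law conditioned on $K$.

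**(P6)** (Vershynin, 2018, Theorem 8.3.23.) For $n$ i.i.d. points in $\mathbb R^k$, the largest discrepancy between the empirical and true probabilities of a half-space has expectation at most $C\sqrt{k/n}$.

## 4. Non-Asymptotic Confidence Intervals

### 4.1. Shortfall-Based NCBs for Convex SO

With $R$ as in (4), set

$$T:=\sigma_f\sqrt{N/t},\qquad M:=\sigma_g(N/t)^{1/p},\qquad B:=M\mathcal D_q,\qquad\tau:=\sigma_f^2/R.$$

We first limit the influence of each scenario. Let $m_j:=\min_{x\in\mathcal X}f(x,\xi_j)$, and let $\bar m$ be a median of $m_1,\dots,m_N$. Let $\tilde m_j$ be the projection of $m_j$ onto $[\bar m-2T-B,\ \bar m+2T+B]$. Define

$$f_j(x):=\tilde m_j-m_j+\min_{x'\in\mathcal X}\big\{f(x',\xi_j)+M\|x-x'\|_q\big\}.\tag{6}$$

Next, introduce the Huber function $H$ and the loss $\phi$ by

$$H(y):=\max_{|\lambda|\le1/2}(\lambda y-\tau\lambda^2),\qquad\phi(y):=y+H(y).$$

The estimator is

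$$\widehat F:=\min\Big\{\vartheta\in\mathbb R:\ \sum_{j=1}^N\phi(f_j(x)-\vartheta)\le0\ \text{ for some }x\in\mathcal X\Big\}.\tag{7}$$

The term $H$ charges a decision for the dispersion of its costs. The charge is small at $x^*$, and it offsets the downward sampling error at noisier decisions.

**Theorem 4.1** (Convex SO, heavy-tailed, upper bound on the length)**.** *Suppose that Assumptions 3.1 and 3.2 hold with $p\in(1,\infty]$. Let $\alpha\in(0,1)$ and $N\ge10\ln(4/\alpha)$. With probability at least $1-\alpha$,*

$$F^*\in\big[\widehat F-70R,\ \widehat F+CR\big],\tag{8}$$

*where $C$ is universal. The value $C=10^6$ is admissible.*

*Proof.* See Section A. ☐

*Remark* 4.2. For $2\le p<\infty$, the inequality $(6/\alpha)^{1/p}\sqrt p\ge\sqrt{p+2t}$ shows that $R$ never exceeds (3). Moreover, in every dimension,
$$R\le\sigma_f\sqrt{t/N}+G\sqrt{p/N}+G(t/N)^{1-1/p}.$$
For $p>2$, the term $G\sqrt{t/N}$ that appears even in the light-tailed benchmark is therefore absent.

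*Remark* 4.3. Since $\kappa\le\zeta$, we also have
$$R\le\sigma_f\frac{\sqrt d+\sqrt t}{\sqrt N}+G\,\frac{d^{1/2-1/p}+t^{1-1/p}}{N^{1-1/p}}.$$
For fixed $d$ and $p>2$, the gradient noise and the diameter enter this bound only at lower order. SAA does not have this property. Take $\mathcal X=[0,\mathcal D_q]$ and $f(x,\xi)=\sigma_g\xi x$ with a uniform sign $\xi$. The assumptions hold with $x^*=0$ and $\sigma_f=0$, so $R\le2G(t/N)^{1-1/p}$. In contrast, $F_N^*=G\min\{0,N^{-1}\sum_j\xi_j\}$ has error of order $G/\sqrt N$ with constant probability.

*Remark* 4.4. For $p=\infty$, as on the simplex, the customary factor $\sqrt{\ln d}$ is replaced by at most $\sqrt{\ln(1+d\sigma_f^2/G^2+d/N)}$. This is bounded whenever $d\le\min\{N,G^2/\sigma_f^2\}$.

*Remark* 4.5. The constants in (8) are far larger than those in (3), and our claim concerns the order of the length. When both results apply, one may intersect the two intervals, each at level $\alpha/2$.

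### 4.2. A Matching Lower Bound for All NCBs

**Theorem 4.6** (Affine SO, lower bound on the length)**.** *There is a universal $c>0$ with the following property. Let $d\ge1$, $p\in(1,\infty]$, $\sigma_f\ge0$, $\sigma_g,\mathcal D_q>0$, $0<\alpha\le1/10$ and $N\ge10\ln(4/\alpha)$. Then there exist a compact convex set $\mathcal X\subseteq\mathcal U$, a cost $f$ affine in $x$, and a finite family $\mathcal P$ of finitely supported laws such that:*

1. *Under each $P\in\mathcal P$, we have $\|\nabla_xf(x,\xi)-\nabla F(x)\|_{L^p}\le\sigma_g$, and $|f(x^*,\xi)-F^*|\le\sigma_f$ almost surely at every optimal $x^*$.*
2. *Any NCBs satisfying (2) under every $P\in\mathcal P$ obey, under some $P\in\mathcal P$,*
$$\mathrm{Prob}[U_{N,\alpha}-L_{N,\alpha}\ge cR]\ge2/5.$$

*Proof.* See Section B. ☐

*Remark* 4.7. The upper bound uses only a variance of $f(x^*,\xi)$, whereas the lower bound holds with this variable bounded. Higher moments of the cost therefore do not improve the minimax order. The theorem also shows that the factor $\sqrt p$ on $G$ in (3) is necessary when $N\ge p$ and $d$ is sufficiently large.

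### 4.3. Discussions on $\widehat F$

Because $\phi$ is convex and increasing, the minimizations in (6) and (7) merge into one convex program.

**Algorithm 1** (Evaluation of $\widehat F$).

1. Solve the $N$ single-scenario convex problems for $m_j$, and form $\tilde m_j$.
2. Minimize $\vartheta$ over $\vartheta\in\mathbb R$ and $x,x_1,\dots,x_N\in\mathcal X$ subject to
$$\sum_{j=1}^N\phi\big(f(x_j,\xi_j)+M\|x-x_j\|_q+\tilde m_j-m_j-\vartheta\big)\le0.$$

If Step 2 returns a feasible value within $\delta$ of the optimum, then (8) holds for that value after its lower endpoint is decreased by $\delta$.

## 5. Conclusions

Under moment conditions at one optimal solution, the minimax length of NCBs for convex SO is (4) up to universal constants, and convex programming attains it. Optimality here is over all feasible regions and costs with the given parameters, so a particular problem may admit shorter intervals. Practical constants and the range $N<10\ln(4/\alpha)$ are not addressed.

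## A. Proof of Theorem 4.1

The function $H$ is even, convex, nonnegative and $\frac12$-Lipschitz, with $H(0)=0$. Thus $\phi$ is convex with slopes in $[\frac12,\frac32]$. For $\tau>0$, $H(y)$ equals $y^2/(4\tau)$ when $|y|\le\tau$ and $|y|/2-\tau/4$ otherwise. For $\tau=0$ it equals $|y|/2$. Consequently,

$$y^2\le4(\tau+|y|)H(y),\qquad\text{and}\qquad H(y)\le y^2/(4\tau)\ \text{ if }\tau>0.\tag{9}$$

The definition of $R$ gives

$$(T+B)t\le NR,\qquad\tau t\le NR.\tag{10}$$

**Step 1 (Truncation).** Put $Z_j:=f(x^*,\xi_j)-F^*$ and $h_j:=h(\xi_j)$. Call $j$ *good* if $|Z_j|\le T$ and $\|h_j\|_p\le M$. By Markov's inequality, each index is bad with probability at most $2t/N$. The number $N_b$ of bad indices therefore satisfies
$$\mathrm{Prob}[N_b\ge5t]\le e^{-5t}\,\mathbb Ee^{N_b}\le e^{-5t+2(e-1)t}\le e^{-t}.$$

Suppose that $N_b<5t$, so that $N_b<N/2$. By (5), every good $m_j$ lies in $[F^*-T-B,F^*+T]$. Hence $\bar m$ lies there too, and $\tilde m_j=m_j$ for good $j$. For such $j$, inequality (5) and the bound $M\|x-x'\|_q\ge\langle h_j,x-x'\rangle$ give
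$$f_j(x)-F^*\ge Z_j+\langle h_j,x-x^*\rangle.$$
Taking $x'=x^*$ in (6) shows that equality holds at $x=x^*$. For every $j$ we have $\tilde m_j\le f_j\le\tilde m_j+B$ on $\mathcal X$, and so $|f_j-F^*|\le3T+2B$.

Let $\bar Z_j:=Z_j\mathbf 1\{|Z_j|\le T\}$ and $\bar h_j:=h_j\mathbf 1\{\|h_j\|_p\le M\}$. For a bad index, $f_j(x)-F^*$ differs from $\bar Z_j+\langle\bar h_j,x-x^*\rangle$ by at most $4T+3B$. By (10), $\frac32\cdot5t(4T+3B)\le30NR$. Thus, on the event $N_b<5t$ and for all $x\in\mathcal X$,

$$\begin{aligned}\sum_j\phi(f_j(x^*)-F^*)&\le\sum_j\phi(\bar Z_j)+30NR,\\\sum_j\phi(f_j(x)-F^*)&\ge\sum_j\phi(\bar Z_j+\langle\bar h_j,x-x^*\rangle)-30NR.\end{aligned}\tag{11}$$

**Step 2 (The cost noise).** Since $\mathbb EZ_j=0$, we have $|\mathbb E\bar Z_j|\le Tt/N$. By (9), $\mathbb EH(\bar Z_j)\le R/4$. Both statements are trivial when $\sigma_f=0$. Apply (P1) with $b=\frac32T$ and $\nu=\frac94T^2t$. With probability at least $1-2e^{-t}$, for both choices of sign,

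$$\sum_j\phi(\pm\bar Z_j)\le4Tt+NR/4\le5NR.\tag{12}$$

**Step 3 (The gradient noise).** Since $\mathbb Eh_j=0$, we have $\|\mathbb E\bar h_j\|_p\le\sigma_g^pM^{1-p}=Mt/N$ for finite $p$. This mean vanishes when $p=\infty$. The vectors $v_j:=\bar h_j-\mathbb E\bar h_j$ are i.i.d. and centered, with $\|v_j\|_p\le2M$ and $\|v_j\|_{L^p}\le2\sigma_g$.

For $\delta\ge0$ and $z\in\mathbb R^N$, define

$$J_\delta(z):=\max_{u\in\mathcal U}\sum_j\big[z_j\langle v_j,u\rangle-\delta H(\langle v_j,u\rangle)\big],\qquad\Omega:=\mathbb EJ_{1/16}(\gamma).\tag{13}$$

By Lemma C.2 and (10), with probability at least $1-e^{-t}$,

$$\sum_j\phi(\langle v_j,u\rangle)\ge-32\Omega-168NR\qquad\text{for all }u\in\mathcal U.\tag{14}$$

**Step 4 (The bound $\Omega\le7000NR$).** Let $A:=\frac{\mathcal D_q}2\|(\|v_j\|_p)_{j\le N}\|_p$, so that $\mathbb EA\le GN^{1/p}$.

If $p<2$, then
$$\mathbb E_\gamma\Big\|\sum_j\gamma_jv_j\Big\|_p^p\le\sum_i\Big(\sum_jv_{ji}^2\Big)^{p/2}\le\sum_j\|v_j\|_p^p.$$
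Hence $\Omega\le\mathbb EA\le NR$, because $t\ge1$.

For $p\ge2$, we apply Lemma C.1 conditionally on the $v_j$ and take expectations. There are three cases.

*Case 1: $\kappa\in\{p,N\}$.* Part (a) gives $\Omega\le G\sqrt{\kappa N}\le NR$.

*Case 2: $\kappa=\ln(1+\zeta)$ and $\zeta\le1$.* Here $NR^2\ge G^2\zeta/2$. Hence $\tau d\le2NR$ and $GN^{1/p}d^{1/2-1/p}\le G\sqrt{N\zeta}\le\sqrt2NR$. Part (b) gives $\Omega\le(4700\sqrt2+68)NR\le7000NR$.

*Case 3: $\kappa=\ln(1+\zeta)$ and $\zeta>1$.* Here $NR^2\ge G^2/2$. If $p\le4$, part (a) gives $\Omega\le2G\sqrt N\le3NR$. If $p>4$, take $k:=\min\{N,G^2/\sigma_f^2\}$, with $k=N$ when $\sigma_f=0$. Then $\tau k\le G^2/R\le2NR$. Since $1-2/p\ge1/2$, we also have $d/k\le\zeta^2$, and so $\ln(e+d/k)\le2\kappa$. Part (c) gives the same bound as in Case 2.

**Step 5 (Conclusion).** With probability at least $1-4e^{-t}=1-\alpha$, relations (11), (12) and (14) all hold. For $x\in\mathcal X$, put $u:=(x-x^*)/2\in\mathcal U$. Then
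$$\langle\bar h_j,x-x^*\rangle\ge2\langle v_j,u\rangle-Bt/N.$$
Convexity gives $\phi(z+2y)\ge2\phi(y)-\phi(-z)$. Therefore
$$\sum_j\phi(f_j(x^*)-F^*)\le35NR,\qquad\min_{x\in\mathcal X}\sum_j\phi(f_j(x)-F^*)\ge-64\Omega-373NR.$$
For each $x$, the sum in (7) decreases in $\vartheta$ at rate at least $N/2$. It follows that
$$F^*-128\Omega/N-746R\le\widehat F\le F^*+70R.$$
Step 4 and $128\cdot7000+746<10^6$ complete the proof. ☐

## B. Proof of Theorem 4.6

Call $\Delta\ge0$ *unavoidable* if the conclusion of the theorem holds with $\Delta$ in place of $cR$. The maximum of finitely many unavoidable numbers is unavoidable. It therefore suffices to treat the three terms of $R$ separately.

**Step 1 (The two confidence terms).** Put $t_0:=\ln(1/\alpha)\ge t/2$. Suppose that two laws satisfy

$$\int\big(dP_0^N/dP_1^N\big)^2\,dP_1^N\le\alpha^{-1/3}.\tag{15}$$

By Cauchy–Schwarz, an event of $P_1^N$-probability at most $\alpha$ has $P_0^N$-probability at most $\alpha^{1/3}$. Under $P_0$, a valid interval thus contains both optimal values with probability at least $1-\alpha-\alpha^{1/3}>2/5$.

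First take $\mathcal X=\mathcal U$ and $f(x,\xi)=\sigma_f\xi/2$ with $\xi\in\{\pm1\}$. Let $\xi$ have mean zero under $P_1$ and mean $\eta=\sqrt{t_0/(3N)}$ under $P_0$. The integral in (15) is $(1+\eta^2)^N\le\alpha^{-1/3}$. Hence $\sigma_f\eta/2\ge c\sigma_f\sqrt{t/N}$ is unavoidable.

Next let $\mathcal X$ be the segment $[0,\mathcal D_q/2]$ on the first coordinate axis, and set
$$\eta=\frac{t_0}{6N},\qquad\beta=\frac{G\eta^{-1/p}}4,\qquad f(x,\xi)=\beta\Big(\xi-\frac\eta2\Big)\frac{2x_1}{\mathcal D_q}.$$
Let $\xi=0$ under $P_0$, and let $\xi$ be Bernoulli($\eta$) under $P_1$. The integral in (15) is $(1-\eta)^{-N}\le e^{2\eta N}=\alpha^{-1/3}$. The gradient noise has $L^p$-norm at most $4\beta\eta^{1/p}/\mathcal D_q=\sigma_g$. Under each law the minimizer is unique and its cost is deterministic. The optimal values are $-\beta\eta/2$ and $0$, so $cG(t/N)^{1-1/p}$ is unavoidable.

If $p<2$, then $G\sqrt{\kappa/N}\le\sqrt2\,G(t/N)^{1-1/p}$ and the proof is finished. Assume from now on that $p\ge2$. For integers $1\le k\le\min\{d,N\}$, define
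$$\kappa_k:=\min\{p,k,\ln(ed/k)\},\qquad\Delta_k:=\frac{\min\{\sigma_f\sqrt k,\ G\sqrt{\kappa_k}\}}{\sqrt N}+G\sqrt{\frac{\kappa_k}k}\Big(\frac kN\Big)^{1-1/p}.$$
We show that each $c\Delta_k$ is unavoidable. For $k\le64$ this follows from the two examples above, since $\Delta_k\le8\sigma_f/\sqrt N+64GN^{1/p-1}$. So let $k\ge65$ and $n:=k-1$.

**Step 2 (Two nearly indistinguishable mixtures).** For $\omega\in\{\pm1\}^n$, let $P_\omega$ be the law of $\xi=(i,z)$, where $i$ is uniform on $[n]$. Given $i$, we use one of two models for $z$:

- Model I: $z\in\{\pm1\}$ has mean $\eta\omega_i$, where $\eta=\sqrt{n/(32N)}$.
- Model II: $z=\omega_i$ with probability $\eta=n/(32N)$, and $z=0$ otherwise.

Let $\bar P$ be the average of the $P_\omega$. In either model, the density $dP_\omega^N/d\bar P^N$ has second moment $(1+n/(32N))^N\le e^{n/32}$ under $\bar P^N$.

Let $Q$ be the average of $P_\omega^N$ over the cube. Draw a list $V$ of $\lceil e^{n/16}\rceil$ independent uniform sign vectors, and let $Q_V$ be the average of $P_\omega^N$ over that list. The density of $Q_V$ is an average of i.i.d. terms whose mean is the density of $Q$. By Cauchy–Schwarz,
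$$\mathbb E_V\,\mathrm{TV}(Q_V,Q)\le\tfrac12\big(e^{n/32}e^{-n/16}\big)^{1/2}\le\frac1{2e}.$$
Fix a list that attains this bound, and define
$$V':=\{\omega\in\{\pm1\}^n:\ \langle\omega,v\rangle<n/2\text{ for all }v\in V\}.$$
By Hoeffding's inequality, $V'$ omits at most a fraction $\lceil e^{n/16}\rceil e^{-n/8}\le2e^{-4}$ of the cube. The average $Q_{V'}$ over $V'$ therefore satisfies $\mathrm{TV}(Q_V,Q_{V'})\le1/4$.

Take $\mathcal P=\{P_\omega:\omega\in V\cup V'\}$. Suppose that $F^*=F_0$ for $\omega\in V$ and $F^*\ge F_0+\Delta$ for $\omega\in V'$. Under $Q_{V'}$, valid NCBs then satisfy both $L_{N,\alpha}\le F_0$ and $U_{N,\alpha}\ge F_0+\Delta$ with probability at least $1-2\alpha-1/4>2/5$. The same holds under some $P_\omega^N$. Thus $\Delta$ is unavoidable, provided that item 1 of the theorem holds.

**Step 3 (The optimization problems).** Take vectors $b_0,\dots,b_n$ and $s=c\sqrt{\kappa_k/k}$ from Lemma C.3. Put
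$$y_i(x):=\frac{2\langle b_i,x\rangle}{s\mathcal D_q},\qquad y:=(y_1,\dots,y_n).$$
The image of $\mathcal U$ under $(y_0,y)$ contains $[-1,1]^k$, and $\|\nabla y_i\|_p\le2/(s\mathcal D_q)$.

In Model I, let $\beta:=\min\{\sigma_f/2,sG/4\}$ and
$$\mathcal X:=\{x\in\mathcal U:y(x)\in\mathrm{conv}\,V\},\qquad f(x,\xi):=-\beta zy_i(x).$$
On $\mathcal X$ we have $|f|\le\sigma_f/2$ and $\|\nabla_xf\|_p\le\sigma_g/2$, so item 1 holds. Moreover, $F=-\beta\eta\langle\omega,y\rangle/n$. Hence $F^*=-\beta\eta$ on $V$ and $F^*\ge-\beta\eta/2$ on $V'$. The gap $\beta\eta/2$ is at least a universal multiple of the first term of $\Delta_k$.

In Model II, let $\beta:=sG\eta^{-1/p}/8$ and
$$\mathcal X:=\{x\in\mathcal U:\ 0\le y_0(x)\le1,\ y(x)\in y_0(x)\,\mathrm{conv}\,V\},$$
$$f(x,\xi):=\beta\big[(|z|-\eta/2)\,y_0(x)-zy_i(x)\big].$$
Apart from a deterministic term, the gradient has $p$-norm at most $4\beta|z|/(s\mathcal D_q)$. Its centered $L^p$-norm is therefore at most $8\beta\eta^{1/p}/(s\mathcal D_q)=\sigma_g$. The expected cost is
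$$F=\beta\eta\big(y_0/2-\langle\omega,y\rangle/n\big).$$
If $\omega\in V$, every minimizer has $(y_0,y)=(1,\omega)$, and its cost is $-\beta\eta/2$ almost surely. If $\omega\in V'$, every minimizer has $(y_0,y)=0$, and its cost is zero. So item 1 holds. The gap $\beta\eta/2=sG\eta^{1-1/p}/16$ is at least a universal multiple of the second term of $\Delta_k$.

**Step 4 (Choice of $k$).** Let $\Delta^*:=\max_k\Delta_k$ and $\nu:=\max\{1,G^2/\sigma_f^2\}\in[1,\infty]$. Since
$$1+\zeta\le\big(1+(d/N)^{1-2/p}\big)(1+d/\nu)(1+\sigma_f^2/G^2),$$
we have $\kappa\le\kappa'+\kappa''+\sigma_f^2/G^2$, where
$$\kappa':=\min\{p,N,\ln(1+(d/N)^{1-2/p})\},\qquad\kappa'':=\min\{p,N,\ln(1+d/\nu)\}.$$

If $d\le N$, then $\kappa_d=1$, and the second term of $\Delta_d$ is at least $G\sqrt{\kappa'/N}$. If $d>N$, then $\kappa_N\ge\kappa'$, and the same holds for $\Delta_N$.

To treat $\kappa''$, we may assume $\nu<\infty$. Take $k:=\min\{\lceil\nu\kappa''\rceil,N\}$. Since $0<\nu\kappa''\le d$, this $k$ is admissible, and $k\ge\kappa''$.

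We claim that $\kappa_k\ge\kappa''/2$. This is clear when $\kappa''\le2$, because $\kappa_k\ge1$. Otherwise $k\le2\nu\kappa''$ and $d/\nu\ge e^{\kappa''}-1\ge\kappa''e^{\kappa''/2}$. These give $\ln(ed/k)\ge\kappa''/2$, which proves the claim.

If $k=N$, the second term of $\Delta_k$ is now at least $G\sqrt{\kappa''/(2N)}$. If $k<N$, then $\sigma_f^2k\ge G^2\kappa''$, and the first term has the same lower bound. Altogether,
$$G\sqrt{\kappa/N}\le(1+\sqrt2)\Delta^*+\sigma_f/\sqrt N.$$
Together with Steps 1–3, this shows that $cR$ is unavoidable. ☐

## C. Auxiliary Lemmas

**Lemma C.1.** *Let $p\in[2,\infty]$, $\tau\ge0$, and let $v_1,\dots,v_N\in\mathbb R^d$ be fixed. Define $J_\delta$ by (13), and put $a:=\frac12-\frac1p$ and $A:=\frac{\mathcal D_q}2\|(\|v_j\|_p)_{j\le N}\|_p$. Then $\mathbb EJ_{1/16}(\gamma)$ is at most each of the following:*

*(a) $A\min\{\sqrt p\,N^a,\ N^{1-1/p}\}$;*

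*(b) $4700Ad^a+34\tau d$;*

*(c) $4700AN^a\sqrt{\ln(e+d/k)}+34\tau k$, for every real $k\in(0,N]$.*

*Proof.* **Step 1 (Elementary bounds).** As a maximum of linear functions, $J_\delta(z)$ is jointly subadditive and positively homogeneous in $(\delta,z)$. Moreover,

$$0\le J_\delta(z)\le J_0(z)=\frac{\mathcal D_q}2\Big\|\sum_jz_jv_j\Big\|_p.$$

For $\delta>0$, taking $\lambda=z_j/\delta$ in the definition of $H$ gives

$$J_\delta(z)\le\tau\|z\|_2^2/\delta\qquad\text{whenever }\|z\|_\infty\le\delta/2.\tag{16}$$

For $S\subseteq[N]$ and $i\in[d]$, let $r_i:=(v_{ji})_{j\in S}\in\mathbb R^S$. The triangle inequality in $\ell_{p/2}$ and Hölder's inequality give

$$\frac{\mathcal D_q}2\big\|(\|r_i\|_2)_{i\le d}\big\|_p\le\frac{\mathcal D_q}2\Big(\sum_{j\in S}\|v_j\|_p^2\Big)^{1/2}\le A|S|^a.\tag{17}$$

For real $n>0$, let $w(n,\delta)$ be the supremum of $\mathbb EJ_\delta(\gamma_S)$ over random sets $S\subseteq[N]$ that are independent of $\gamma$ and have $\mathbb E|S|\le n$. Then

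$$w(n,\delta)\le\min\{\sqrt p,d\}\,An^a.\tag{18}$$

The factor $\sqrt p$ follows from (17) and $\|\gamma_1\|_{L^p}\le\sqrt p$. The factor $d$ follows from (17) after bounding the $p$-norm in $J_0$ by the $1$-norm. In both cases Jensen's inequality handles the random set. Finally, $\mathbb EJ_0(\gamma)\le\frac{\mathcal D_q}2\sum_j\|v_j\|_p\le AN^{1-1/p}$. This proves (a).

**Step 2 (One round).** Fix $S$ and $\delta>0$, and identify $\mathbb R^S$ with a coordinate subspace of $\mathbb R^N$. Suppose that a closed, convex, symmetric set $K\subseteq\mathbb R^S$ satisfies
$$J_0\le\rho\ \text{ on }K,\qquad\mathbb E\,\mathrm{dist}_2(\gamma_S,K)^2\le k.$$
We claim that

$$\mathbb EJ_\delta(\gamma_S)\le\rho+\frac{2\tau k}\delta+\frac\pi2\,w\Big(\frac{16k}{\delta^2},\frac\delta\pi\Big).\tag{19}$$

Let $\Pi$ be the Euclidean projection onto $K$, and define
$$\theta(z):=z-\Pi z,\qquad\psi_j(z):=\mathrm{sign}(\theta_j(z))\,\big(|\theta_j(z)|-\delta/4\big)_+.$$
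Both maps are odd and $1$-Lipschitz in the Euclidean norm. Also, $\|\theta-\psi\|_\infty\le\delta/4$ and $\|\theta-\psi\|_2\le\|\theta\|_2$. Subadditivity and (16) yield
$$J_\delta(z)\le J_0(\Pi z)+J_{\delta/2}(\theta(z)-\psi(z))+J_{\delta/2}(\psi(z))\le\rho+\frac{2\tau}\delta\|\theta(z)\|_2^2+J_{\delta/2}(\psi(z)).$$
Oddness gives $\mathbb E\psi(\gamma_S)=0$. By (P4) and homogeneity,
$$\mathbb EJ_{\delta/2}(\psi(\gamma_S))\le\frac\pi2\,\mathbb EJ_{\delta/\pi}\big(\psi'(\gamma_S)\gamma'_S\big).$$

Let $S':=\{j\in S:|\theta_j(\gamma_S)|\ge\delta/4\}$. This set is independent of $\gamma'$, and $\mathbb E|S'|\le16k/\delta^2$. For $j\in S\setminus S'$, the function $\psi_j$ vanishes near $\gamma_S$. Hence the Jacobian $\psi'(\gamma_S)$, which exists almost surely, has zero rows outside $S'$ and operator norm at most one.

Conditionally on $\gamma_S$, the covariance of $\psi'(\gamma_S)\gamma'_S$ is therefore dominated by that of $\gamma'_{S'}$. The latter vector is thus distributed as the former plus an independent centered Gaussian vector. Jensen's inequality gives
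$$\mathbb EJ_{\delta/\pi}\big(\psi'(\gamma_S)\gamma'_S\big)\le\mathbb EJ_{\delta/\pi}(\gamma'_{S'})\le w(16k/\delta^2,\delta/\pi),$$
which proves (19).

**Step 3 (Two choices of $K$).** The subspace $\{z:\langle r_i,z\rangle=0\text{ for all }i\}$ has codimension at most $d$. So (19) holds with $\rho=0$ and $k=d$.

For any real $k>0$, we may instead take
$$K:=\{z:\ |\langle r_i,z\rangle|\le\lambda\|r_i\|_2\text{ for all }i\},\qquad\lambda:=\sqrt{2\ln(1+2d/k)}.$$
Each slab has Gaussian measure at least $1-e^{-\lambda^2/2}=(1+k/(2d))^{-1}\ge e^{-k/(2d)}$. By (P5), $\mathbb E\,\mathrm{dist}_2(\gamma_S,K)^2\le k$. By (17), we may take $\rho=\lambda A|S|^a$. Averaging (19) over $S$ gives

$$w(n,\delta)\le An^a\sqrt{2\ln(1+2d/k)}+\frac{2\tau k}\delta+\frac\pi2\,w\Big(\frac{16k}{\delta^2},\frac\delta\pi\Big).\tag{20}$$

**Step 4 (Iteration).** We show that, for every $k>0$,

$$\frac\pi2\,w\Big(4096k,\frac1{16\pi}\Big)\le4096Ak^a\sqrt{\ln(e+d/k)}+2\tau k.\tag{21}$$

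For $p\le4$, this follows from (18). Let $p>4$, so that $\frac14\le a\le\frac12$. For $l\ge1$, set
$$\delta_l:=\frac{\pi^{-l}}{16},\qquad k_l:=(16\pi^2)^{-l}k,\qquad n_l:=4096\cdot16^{1-l}k.$$
Then $16k_l/\delta_l^2=n_{l+1}$, and
$$n_l^a\le128\cdot2^{-l}k^a,\qquad\ln(1+2d/k_l)\le8l\ln(e+d/k).$$
Apply (20) successively with $(n_l,\delta_l,k_l)$. By (18), the remainder $(\pi/2)^lw(n_l,\delta_l)$ is at most $128dAk^a(\pi/4)^l$, which tends to zero. The left side of (21) is therefore at most
$$512Ak^a\sqrt{\ln(e+d/k)}\sum_{l\ge1}(\pi/4)^l\sqrt l\;+\;32\tau k\sum_{l\ge1}32^{-l}.$$
By Cauchy–Schwarz, the first series is at most $(\pi/4)(1-\pi/4)^{-3/2}<8$. This proves (21).

For (b), apply (19) with $S=[N]$, $\delta=1/16$, $\rho=0$ and $k=d$. Then use (21) and $4096\sqrt{\ln(e+1)}<4700$. For (c), apply (20) with $n=N$ and $\delta=1/16$. Then use (21), $k\le N$ and $\ln(1+2d/k)\le2\ln(e+d/k)$. ☐

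**Lemma C.2.** *Let $v_1,\dots,v_N$ be i.i.d. and centered with $\|v_j\|_p\le2M$. Define $\Omega$ by (13), and let $r:=32\Omega+84(\tau+B)t$. With probability at least $1-e^{-t}$, we have $\sum_j\phi(\langle v_j,u\rangle)\ge-r$ for all $u\in\mathcal U$.*

*Proof.* Write $y_j:=\langle v_j,u\rangle\in[-B,B]$ and
$$\mu(u):=N\mathbb E\phi(y_1)=N\mathbb EH(y_1)\ge0.$$
Let $y_j'$ be formed from an independent copy of the sample. With $\chi(y):=y+\frac78H(y)$,
$$y_j'+\tfrac34H(y_j')-\phi(y_j)=\chi(y_j')-\chi(y_j)-\tfrac18\big(H(y_j)+H(y_j')\big).$$
The last term is unchanged when the two copies are exchanged. Jensen's inequality and symmetrization therefore give

$$\mathbb E\sup_{u\in\mathcal U}\Big[\tfrac34\mu(u)-\sum_j\phi(y_j)\Big]\le2\mathbb E\sup_{u\in\mathcal U}\sum_j\big[\varepsilon_j\chi(y_j)-\tfrac18H(y_j)\big]\le4\Omega.\tag{22}$$

For the last inequality, apply (P3) with $L=2\mathbb E|\gamma_1|>23/16$. Then use Jensen's inequality to replace $L\varepsilon_j$ by $2|\gamma_j|\varepsilon_j$.

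Let $\mathcal U_r:=\{u\in\mathcal U:\mu(u)\le r\}$ and $Y:=\sup_{u\in\mathcal U_r}[\mu(u)-\sum_j\phi(y_j)]$. By (22), $\mathbb EY\le4\Omega+r/4$. The centered summands are bounded by $\phi(B)-\phi(-B)=2B$. By (9), on $\mathcal U_r$ their total variance is at most $\frac94N\mathbb Ey_1^2\le9(\tau+B)r$. Hence (P2) gives, with probability at least $1-e^{-t}$,
$$Y\le8\Omega+\frac r2+\sqrt{18(\tau+B)rt}+\frac83Bt\le8\Omega+\frac{3r}4+21(\tau+B)t=r.$$
On this event the claim holds for $u\in\mathcal U_r$. For any other $u\in\mathcal U$, choose $\lambda\in(0,1)$ with $\mu(\lambda u)=r$. Convexity and $\phi(0)=0$ then give
$$\lambda\sum_j\phi(y_j)\ge\sum_j\phi(\lambda y_j)\ge r-Y\ge0.\qquad\square$$

**Lemma C.3.** *Let $p\in[2,\infty]$, let $1\le k\le d$ be an integer, and let $\kappa_k=\min\{p,k,\ln(ed/k)\}$. There are $b_1,\dots,b_k\in\mathbb R^d$ with $\|b_i\|_p\le1$ such that*
$$\{(\langle b_i,x\rangle)_{i\le k}:\|x\|_q\le1\}\supseteq[-s,s]^k,\qquad s=c\sqrt{\kappa_k/k}.$$

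*Proof.* By comparing support functions, it suffices to show that $\|\sum_i\lambda_ib_i\|_p\ge s\|\lambda\|_1$ for all $\lambda\in\mathbb R^k$. Vectors below are padded with zeros to length $d$.

The Hartley matrix $O_{il}=k^{-1/2}[\cos(2\pi il/k)+\sin(2\pi il/k)]$ is orthogonal, with entries bounded by $\sqrt{2/k}$. Let $b_i$ be its $i$th row multiplied by $k^{1/2-1/p}/\sqrt2$. Then $\|b_i\|_p\le1$ and
$$\Big\|\sum_i\lambda_ib_i\Big\|_p\ge\frac{\|\lambda\|_2}{\sqrt2}\ge\frac{\|\lambda\|_1}{\sqrt{2k}}.$$
This settles the case in which $\kappa_k$ is below any prescribed universal constant.

For larger $\kappa_k$, put $n:=\lfloor ke^{\kappa_k-1}\rfloor\le d$ and $r:=\lfloor\kappa_k/12\rfloor\ge\kappa_k/24$. Partition $[k]$ into $r$ blocks of size at most $2k/r$. On each block $I$, the Paley–Zygmund inequality and symmetry give
$$\mathrm{Prob}\Big[\sum_{i\in I}\varepsilon_i\lambda_i\ge\tfrac12\|\lambda_I\|_2\Big]\ge\frac3{32}\ge e^{-3}.$$
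The blocks are independent, and $\|\lambda_I\|_2\ge\sqrt{r/(2k)}\,\|\lambda_I\|_1$. Thus, for every $\lambda$,
$$\mathrm{Prob}\Big[\langle\varepsilon,\lambda\rangle\ge\sqrt{r/(8k)}\,\|\lambda\|_1\Big]\ge e^{-\kappa_k/4}.$$

By (P6), there are sign vectors $\varepsilon^1,\dots,\varepsilon^n$ whose empirical law approximates the probability of every half-space within $Ce^{-\kappa_k/2}$. This error is at most $\frac12e^{-\kappa_k/4}$ once $\kappa_k$ exceeds a universal constant. Set $b_i:=n^{-1/p}(\varepsilon_i^1,\dots,\varepsilon_i^n)$, so that $\|b_i\|_p=1$. Since $p\ge\max\{2,\kappa_k\}$, for all $\lambda$ we obtain
$$\Big\|\sum_i\lambda_ib_i\Big\|_p\ge\big(\tfrac12e^{-\kappa_k/4}\big)^{1/p}\sqrt{\frac r{8k}}\,\|\lambda\|_1\ge\frac12\sqrt{\frac{\kappa_k}{192k}}\,\|\lambda\|_1.\qquad\square$$
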